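\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Achieving Optimal Regret for Counterfactually Fair Causal Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactually fair recommender gives each customer nearly the expected reward that the customer would have received with a different sensitive attribute, even while it is still learning. For this problem Huang, Zhang and Wu gave the regret bound $\tilde O(\sqrt{|\W|T}/\gamma)$, where $|\W|$ is the domain size of a d-separation set and $\gamma$ is the margin by which a known safe policy meets the fairness threshold $\tau$. We remove the margin from the leading term. Our algorithm, Lift-UCB, mixes an optimistic recommendation with the safe policy, using a separate weight for each value of the sensitive attribute. Let $\rho$ bound the probability of each such value from below, let $\delta\le T^{-2}$ be the allowed probability of ever being unfair, and put $D=|\W|\log(1/\delta)/\rho$. We prove that the minimax regret is
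\[
\Theta\Big(\min\Big\{T,\ \sqrt{DT}+\frac{D}{\tau^2}+\frac{D}{\gamma}\log\Big(1+\frac{\gamma T}{D}\Big)\Big\}\Big)
\]
with universal constants, and that Lift-UCB attains it. If the margin is unknown, the minimax regret is $\Theta(\min\{T,\sqrt{DT}+D/\gamma^2\})$. We also prove that the factor $1/\gamma$ cannot be removed by a learner that uses the same arm distribution in the factual and counterfactual worlds.
\end{abstract}

\section{Introduction}

An online recommender learns from the customers it serves, so a fairness requirement has to hold during learning as well as after it. Counterfactual fairness \cite{kusner} compares what an individual receives with what the same individual would have received with a different sensitive attribute. Huang, Zhang and Wu \cite{hzw} brought this notion to causal bandits \cite{llr,lu}. They treat the arm selection policy as a soft intervention. In every round, an intervention on the sensitive attribute may change the expected reward of the policy by at most $\tau$.

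The main theorem of \cite{hzw}, their Theorem 3, states that the F-UCB algorithm has regret $\tilde O(\sqrt{dT}/\gamma)$ over $T$ rounds. Here $d=|\W|$ is the domain size of a set that d-separates the reward from the user and arm features, and $\gamma=\tau-\Delta_{\pi_0}$ is the margin of a safe policy $\pi_0$. Without fairness, their D-UCB algorithm has regret $\tilde O(\sqrt{dT})$. Since $\gamma\le\tau$, a strict threshold multiplies the bound by a large factor at every horizon.

A margin also divides the leading term in later work on per-round constraints \cite{pgb,stradi} and on reward parity between groups \cite{satija,song}. The best worst-case dependence we know is due to Zuo and Stradi \cite{zuo}. For general cost constraints they obtain $\tilde O(\sqrt T/\gamma^*+1/(\gamma\gamma^*))$, with a matching lower bound, where $\gamma^*$ is the largest margin of any policy. For the fairness constraint $\gamma^*\le\tau$, so a bound of this form is still at least $\sqrt T/\tau$.

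We show that counterfactual fairness needs no such factor. The constraint compares rewards with one another, so raising the reward of one group never harms the comparisons in which that group is behind. Our algorithm, Lift-UCB, starts from the usual mixture of an optimistic policy and the safe policy. It then raises each group separately, up to a common ceiling. It is fair in every round with high probability, and its regret is
\[
\tilde O\Big(\sqrt{\frac{dT}{\rho}}+\frac{d}{\rho\tau^2}+\frac{d}{\rho\gamma}\Big),
\]
where $\rho$ is a lower bound on the probability of each group (Theorem~\ref{thm:upper}). This holds for any comparator class, any finite number of groups and adversarially chosen profiles. We prove a lower bound that matches it up to a universal constant, logarithms included (Theorem~\ref{thm:minimax}). We also determine the minimax regret when the margin is unknown (Theorem~\ref{thm:unknown}).

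Two points matter for the comparison with \cite{hzw}. First, we apply their Definition 3 to the whole policy, which may randomize and which reads the sensitive attribute in the counterfactual world as it does in the factual one. F-UCB selects a single arm and evaluates it in both worlds. We compete with all fair policies of that kind, but we do not promise that our recommended arm, held fixed, is fair. Theorem~\ref{thm:blind} shows that any learner making this promise must pay the factor $1/\gamma$. Second, the bound in \cite{hzw} does not contain $\rho$. Theorem~\ref{thm:minimax} shows that a learner that is fair in every round cannot avoid this parameter, so we compare the two bounds at fixed $\rho$.

\section{Background}

We use the causal model of \cite{hzw}. It is a Markovian structural causal model \cite{pearl} with user features $\X$, an arm $A$ from a finite set, intermediate features $\mathbf I$ and a reward $R$. The user features precede the other variables. They consist of a sensitive attribute $S$ and a \emph{profile} $\C=\X\setminus\{S\}$. The values of $S$ are called \emph{groups} and form a finite set $\mathcal S$. We work in the identifiable case used by F-UCB, in which no variable of $\C$ is a descendant of $S$.

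Let $\W$ be an observed set of variables that d-separates $R$ from the remaining user and arm features. We call its $d$ joint values \emph{cells}. By d-separation, $\E[R\mid w,s,\cc,a]=\theta_w$ depends only on the cell $w$. As in \cite{hzw,lu}, the distributions $P(w\mid s,\cc,a)$ are known and the vector $\theta$ is unknown.

Once the profile $\cc_t$ of round $t$ is fixed, a \emph{policy} $\pi$ assigns an arm distribution $\pi(\cdot\mid s)$ to each group $s$. It acts as a soft intervention \cite{correa} that replaces the structural equation of $A$. We call $\pi$ \emph{blind} if $\pi(\cdot\mid s)$ does not depend on $s$, and \emph{deterministic} if each $\pi(\cdot\mid s)$ is a point mass. Under $do(S=s)$ the profile keeps its value, and the exogenous variables of $A$, $\mathbf I$ and $R$ are independent of $\X$. The counterfactual reward of a customer with features $\mathbf x_t=(s_t,\cc_t)$ is therefore
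\begin{equation}\label{eq:mu}
\mu_t^s(\pi):=\E[R(\pi,s)\mid\mathbf x_t]=\sum_w P_t^s(w;\pi)\,\theta_w,
\qquad
P_t^s(w;\pi):=\sum_a\pi(a\mid s)P(w\mid s,\cc_t,a).
\end{equation}

\begin{definition}[Counterfactual fairness]\label{def:fair}
The discrepancy of $\pi$ in round $t$ is $\Delta_t(\pi)=\max_s\mu_t^s(\pi)-\min_s\mu_t^s(\pi)$. The policy is \emph{fair} if $\Delta_t(\pi)\le\tau$.
\end{definition}

For two groups this is $\tau$-counterfactual fairness \cite[Definition 3]{hzw}. For blind policies, $\Delta_t$ is the quantity that F-UCB estimates.

\section{Achieving Optimal Regret under Counterfactual Fairness}

We first state the learning problem. We then present Lift-UCB, the matching lower bound, and the case of an unknown margin. Complete proofs are in the appendices.

\subsection{Modeling Fair Arm Selection}

In round $t$ the learner sees a profile $\cc_t$, a compact policy class $\Pi_t$ and a safe policy $\pi_0\in\Pi_t$. All three may depend on the round and on the past. The learner chooses a policy $\pi_t$. Then the group $s_t$ is revealed, an arm $a_t\sim\pi_t(\cdot\mid s_t)$ is recommended, and the learner observes a cell $w_t\sim P(\cdot\mid s_t,\cc_t,a_t)$ and a reward $r_t$.

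\begin{assumption}\label{as:noise}
We have $\theta\in[0,1]^d$, and the noise $r_t-\theta_{w_t}$ is conditionally $1$-sub-Gaussian.
\end{assumption}

\begin{assumption}\label{as:safe}
There are known numbers $0<\gamma\le\tau\le1$ with $\Delta_t(\pi_0)\le\tau-\gamma$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:pos}
Given the past, $\cc_t$ and $\pi_t$, each value of $s_t$ has probability at least $\rho>0$.
\end{assumption}

The first two assumptions are those of \cite{hzw}, where $\gamma$ is used to tune F-UCB. The third is the positivity condition of causal inference. For i.i.d.\ customers it says that $P(s\mid\cc)\ge\rho$. Our algorithms do not need to know $\rho$.

We compare the learner with the fair policy in $\Pi_t$ that is best for the customer who actually arrives:
\[
\Reg=\sum_{t=1}^T\big(V_t^{s_t}-\mu_t^{s_t}(\pi_t)\big),
\qquad
V_t^s=\max\{\mu_t^s(\pi):\pi\in\Pi_t,\ \Delta_t(\pi)\le\tau\}.
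\]
The comparator has to be fair, since otherwise a fair learner can have linear regret even when it knows $\theta$. If $\Pi_t$ consists of the single arms, the comparator is the best fair arm. The strongest comparator arises when $\Pi_t$ contains all policies. For smaller classes we do not require $\pi_t\in\Pi_t$, but every arm that Lift-UCB recommends is drawn from a member of $\Pi_t$.

\subsection{Lift-UCB Algorithm}

Fix $\delta\in(0,1)$ and let $\ell=\log(4dT/\delta)$. Let $N_w(t)$ count the visits to cell $w$ in rounds $1,\dots,t$. In round $t$, let $\hat\theta_w$ be the mean of the rewards seen so far at $w$. Define $l_w\le u_w$ by clipping the two numbers
\begin{equation}\label{eq:ci}
\hat\theta_w\mp\sqrt{2\ell/N_w(t-1)}
\end{equation}
to $[0,1]$. For an unvisited cell, set $l_w=0$ and $u_w=1$. Replacing $\theta_w$ in \eqref{eq:mu} by $l_w$ and by $u_w$ gives confidence bounds $L^s(\pi)$ and $U^s(\pi)$. Each is a linear function of $\pi(\cdot\mid s)$ alone. We drop the index $t$ within a round, and build the policy in three steps.

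\medskip\noindent{\bf Optimistic target.} Call $\pi\in\Pi_t$ \emph{plausible} if $\max_sL^s(\pi)\le\min_sU^s(\pi)+\tau$. For each group $s$, let $\pi^{(s)}$ be a plausible policy that maximizes
\begin{equation}\label{eq:v}
v^s(\pi)=\min\Big\{U^s(\pi),\ \min_{s'}U^{s'}(\pi)+\tau\Big\}.
\end{equation}
The \emph{target} $\tilde\pi$ is given by $\tilde\pi(\cdot\mid s)=\pi^{(s)}(\cdot\mid s)$.

\medskip\noindent{\bf Safe mixture.} For weights $\lambda\in[0,1]^{\mathcal S}$, define the policy
\[
\pi[\lambda](\cdot\mid s)=(1-\lambda^s)\,\pi_0(\cdot\mid s)+\lambda^s\,\tilde\pi(\cdot\mid s).
\]
Every group starts with the same weight $\alpha$, where
\begin{equation}\label{eq:alpha}
e=\max_s\big(U^s(\tilde\pi)-L^s(\tilde\pi)\big),\qquad \alpha=\frac{\gamma}{\gamma+2e}.
\end{equation}
This mixture is fair, but it can lose reward of order $1-\alpha\approx2e/\gamma$. That loss is where the factor $1/\gamma$ comes from, and the last step recovers it.

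\medskip\noindent{\bf Lifting.} Call a group $s$ \emph{liftable} if $L^s(\tilde\pi)>U^s(\pi_0)$, so that the target is known to be better for it than the safe policy. Given a ceiling $z$, set $\lambda^s(z)=\alpha$ if $s$ is not liftable, and otherwise set
\begin{equation}\label{eq:lambda}
\lambda^s(z)=\max\Big\{\alpha,\ \min\Big\{1,\ \frac{z-U^s(\pi_0)}{U^s(\tilde\pi)-U^s(\pi_0)}\Big\}\Big\}.
\end{equation}
We use the smallest $z\in[\tau,1+\tau]$ such that
\begin{equation}\label{eq:z}
z=\tau+\min_sL^s\big(\pi[\lambda(z)]\big).
\end{equation}
A solution exists because the right side is continuous in $z$ and takes values in $[\tau,1+\tau]$.

\begin{algorithm}[h]\small
\caption{Lift-UCB: Fair Causal Bandit with Groupwise Lifting}\label{alg}
\begin{algorithmic}[1]
\STATE Input: threshold $\tau$, margin $\gamma$, confidence level $\delta$, horizon $T$, distributions $P(w\mid s,\cc,a)$.
\FOR{$t=1,\dots,T$}
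\STATE Observe $\cc_t$, $\Pi_t$ and $\pi_0$, and compute the intervals \eqref{eq:ci}.
\STATE If no policy is plausible, set $\pi_t=\pi_0$ and go to Line 7.
\STATE Compute the target $\tilde\pi$ from \eqref{eq:v} and the weight $\alpha$ from \eqref{eq:alpha}.
\STATE Solve \eqref{eq:z} for $z$, and set $\lambda_t=\lambda(z)$ and $\pi_t=\pi[\lambda_t]$.
\STATE Observe $s_t$, recommend $a_t\sim\pi_t(\cdot\mid s_t)$, and record $w_t$ and $r_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. Line 5 is an enumeration if $\Pi_t$ is finite, and one linear program per group if $\Pi_t$ is a polytope. Line 6 finds a root of a piecewise linear function of one variable.

\begin{theorem}[Regret bound of Lift-UCB]\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:pos} hold and let $B=32d\log(4dT/\delta)/\rho$. With probability at least $1-\delta$, every policy chosen by Lift-UCB is fair and
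\[
\Reg\le\sum_{t=1}^T\max_s\big(V_t^s-\mu_t^s(\pi_t)\big)_+
\le 6\sqrt{BT}+\frac{4B}{\tau^2}+\frac{18B}{\gamma}\log\Big(1+\frac{\gamma T}{B}\Big).
\]
On the same event, the total weight on the safe policy satisfies $\sum_t\max_s(1-\lambda_t^s)\le4\sqrt{BT}/\gamma$.
\end{theorem}

\begin{proof}[Proof Sketch]
Lifting only raises rewards, and a lifted group stays below the ceiling, so fairness is preserved. Let $\omega$ be the largest confidence width of the chosen policy. If $\omega<\tau$, the ceiling does not hold back the lowest group. This forces the ceiling to be high, and every group is then within $e+2\omega$ of its comparator. The target has weight at least $\alpha$ in every group, which gives $e\le\omega+2\alpha e^2/\gamma$. Thus $1/\gamma$ multiplies only a squared width, and squared widths have a logarithmic sum. See Appendix~\ref{app:upper}.
\end{proof}

\noindent{\bf Remark.} We have $\min\{T,B/\tau^2\}\le\sqrt{BT}/\tau$ and $\log(1+x)\le\sqrt x$. Together with $\Reg\le T$, Theorem~\ref{thm:upper} therefore implies a bound $O(\sqrt{BT}/\gamma)$ of the form in \cite{hzw} at every horizon. Once $T\ge B/\tau^4+B\log^2(1/\gamma)/\gamma^2$, the regret is $O(\sqrt{BT})$ and the whole factor $1/\gamma$ is saved. For fixed $\rho$, this is the order of the D-UCB bound, which has no fairness constraint.

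The policy is built from confidence intervals alone. It can thus be used when $\W$ is continuous or its distribution is unknown, two cases left open in \cite{hzw}.

\begin{corollary}[General confidence intervals]\label{cor:general}
Let Assumptions~\ref{as:safe} and~\ref{as:pos} hold. Suppose that, before $s_t$ is revealed, the learner has intervals $[L_t^s(a),U_t^s(a)]\subseteq[0,1]$ for the mean reward of each arm in each group. Suppose that all of them are valid with probability at least $1-\delta/2$, and that $\sum_t(U_t^{s_t}(a_t)-L_t^{s_t}(a_t))^2\le E$ always holds. Let $B'=2(E+\log(2/\delta))/\rho$. With probability at least $1-\delta$, Lift-UCB run with these intervals is fair in every round and
\[
\Reg\le3\sqrt{B'T}+B'/\tau^2+2B'/\gamma .
\]
\end{corollary}

\subsection{Minimax Regret}

A learner is \emph{$\delta$-fair} if, on every instance satisfying Assumptions~\ref{as:noise}--\ref{as:pos} with the given parameters, all of its $T$ policies are fair with probability at least $1-\delta$. Our optimality results concern the range
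\begin{equation}\label{eq:range}
d\ge4,\qquad T\ge2,\qquad 0<\delta\le T^{-2},\qquad 0<\rho\le\tfrac12,\qquad 0<\gamma\le\tau\le\tfrac14 .
\end{equation}
It includes the choice $\delta=T^{-2}$ made in \cite{hzw}. We write $D=d\log(1/\delta)/\rho$. The constants hidden in $\Theta$ and $\Omega$ below are universal. All lower bounds use two groups and two arms, and they hold even if the learner sees $s_t$ before it chooses $\pi_t$.

\begin{theorem}[Minimax regret of fair causal bandit]\label{thm:minimax}
In the range \eqref{eq:range},
\[
\inf_{\delta\text{-fair learners}}\ \sup_{\text{instances}}\ \E[\Reg]
=\Theta\Big(\min\Big\{T,\ \sqrt{DT}+\frac{D}{\tau^2}+\frac{D}{\gamma}\log\Big(1+\frac{\gamma T}{D}\Big)\Big\}\Big),
\]
and Lift-UCB attains this rate. If customers are restricted to be i.i.d., the lower bound $\Omega(\min\{T,\sqrt{DT}+D/\tau^2+D/\gamma\})$ still holds.
\end{theorem}

\begin{proof}[Proof Sketch]
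Until a cell has been seen about $\log(1/\delta)/x^2$ times, the learner must remain fair when the mean of that cell is shifted by $x$. We let only a group of probability $\rho$ reach the uncertain cells. Shifts of order $\sqrt{D/T}$ give the first term, and the two shifts $\pm2\tau$ give the second. For the third, the safe policy is suboptimal by a gap $g$ that shrinks over time. The learner can explore only with probability $\gamma/g$, and each dyadic value of $g$ costs order $D/\gamma$. See Appendix~\ref{app:lower}.
\end{proof}

\noindent{\bf Remark.} For $\rho\le1/T$ the minimax regret is linear in $T$. Hence no $\delta$-fair learner satisfies a bound $\tilde O(\sqrt{dT}/\gamma)$ uniformly in $\rho$. In \cite{hzw}, the confidence width of the discrepancy is computed from the counts of the factual cells, although the discrepancy also depends on the counterfactual cells. Huh, Bae and Lee \cite{huh} showed the need for a coverage condition in a related logistic model.

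Lift-UCB randomizes, and its weights depend on the group. The next theorem shows that both features are needed.

\begin{theorem}[Blind and deterministic policies]\label{thm:blind}
In the range \eqref{eq:range} there is an instance with i.i.d.\ customers, in which one arm is fair and optimal for both groups, with the following properties.
\begin{enumerate}
\item Every $\delta$-fair learner that chooses only blind policies has $\E[\Reg]=\Omega(\min\{T,\sqrt{DT}/\gamma\})$.
\item Every $\delta$-fair learner that chooses only deterministic policies has $\E[\Reg]=\Omega(T)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In particular, Theorem~\ref{thm:upper} cannot be obtained by a sharper analysis of F-UCB.

\subsection{Lift-UCB with an Unknown Margin}

A practitioner may know that $\pi_0$ is fair without knowing its margin. We call a learner \emph{margin-free} if it is not given $\gamma$, and is fair in all rounds with probability at least $1-\delta$ even when Assumption~\ref{as:safe} is weakened to $\Delta_t(\pi_0)\le\tau$. To make Lift-UCB margin-free, compute in each round
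\begin{equation}\label{eq:ghat}
e_0=\max_s\big(U^s(\pi_0)-L^s(\pi_0)\big),\qquad
\hat\gamma=\tau-\Big(\max_sU^s(\pi_0)-\min_sL^s(\pi_0)\Big).
\end{equation}
If $\hat\gamma\le e_0$, choose $\pi_0$. Otherwise run the round with $\hat\gamma$ in place of $\gamma$.

\begin{theorem}[Regret with an unknown margin]\label{thm:unknown}
This variant is margin-free. If $\Delta_t(\pi_0)\le\tau-\gamma$ for all $t$ and some $\gamma>0$, then with probability at least $1-\delta$ it has
\[
\Reg\le60\sqrt{BT}+94B/\gamma^2 .
\]
In the range \eqref{eq:range}, the minimax expected regret of margin-free learners over instances with margin at least $\gamma$ is $\Theta(\min\{T,\sqrt{DT}+D/\gamma^2\})$. The same rate holds for i.i.d.\ customers.
\end{theorem}

\begin{proof}[Proof Sketch]
In each round, either $\hat\gamma>\gamma/3$, or the learner chooses $\pi_0$ and its width is at least $\gamma/3$. The second case occurs $O(B/\gamma^2)$ times. For the lower bound, we compare with an instance of margin zero in which $\pi_0$ is the only fair policy at some profile. See Appendix~\ref{app:unknown}.
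\end{proof}

\section{Related Work}

\noindent{\bf Causal Bandits.} Causal bandits were introduced in \cite{llr}. The C-UCB algorithm of \cite{lu} uses the known distribution of the parents of the reward, and \cite{hzw} replaced the parents by a d-separation set. The papers \cite{bilodeau,liu} study how to adapt to the presence of a d-separator, without a fairness constraint. Our model, fairness definition and cell estimators are those of \cite{hzw}.

\medskip\noindent{\bf Fair Machine Learning.} Chen, Tian and Quinn \cite{ctq25,ctq26} study bandits with counterfactual fairness constraints and bound the regret and the cumulative violation. For the logistic model, Huh, Bae and Lee \cite{huh} prove that regret plus violation has minimax order $T^{2/3}$ under a coverage condition. Their constraint holds the recommended arm fixed in both worlds, so their lower bound does not apply to the policies used here. The constraint closest to ours is that of Satija et al.\ \cite{satija}, extended to several tasks in \cite{song}. There each group has its own policy in a Markov decision process, and the returns must be close in every episode. With horizon one and a single task, this is Definition~\ref{def:fair} without profiles. Both papers have the inverse margin in the leading term. Meritocratic fairness \cite{joseph} and Lipschitz fairness \cite{xue} constrain the selection probabilities instead of the rewards.

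\medskip\noindent{\bf Learning with Per-Round Constraints.} Pacchiano et al.\ \cite{pgbj,pgb} obtain regret of order $\sqrt T/\gamma$ with an observed cost, and prove a lower bound that contains a term $1/\gamma^2$. Several of our ingredients come from this line of work. Mixing with the safe policy appears in the analysis of \cite{pgbj} and as an algorithmic step in \cite{stradi}. Charging the weight on the safe policy to the width of the executed policy, as in Lemma~\ref{lem:round}(c), is the approach of \cite{zuo}. Optimism over plausibly feasible actions is used in \cite{cgs,huh}, and estimating the margin by playing the safe policy is proposed in \cite{pgb}. To our knowledge, the lifting step and the rates in Theorems~\ref{thm:upper}, \ref{thm:minimax} and~\ref{thm:unknown} are new. They are consistent with the $\Omega(\sqrt T/\gamma^*)$ lower bounds of \cite{stradi,zuo}, which allow costs unrelated to the rewards.

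\section{Conclusions}

We determined, up to universal constants, the regret of causal bandits that are counterfactually fair in every round. When the policy may use the sensitive attribute, the threshold and the margin of the safe policy enter only additive terms that grow at most logarithmically with the horizon. The leading term depends instead on the probability of the rarest group. For i.i.d.\ customers and a known margin, our bounds differ by a logarithm in the third term, and we leave that gap open.

\appendix

\section{Nomenclature and Conventions}

Let $\mathcal G_t$ be the $\sigma$-field generated by everything up to and including the choice of $\pi_t$. Assumption~\ref{as:pos} means that $P(s_t=s\mid\mathcal G_t)\ge\rho$ for all $s$. The noise condition in Assumption~\ref{as:noise} means that
\[
\E\big[\exp(x(r_t-\theta_{w_t}))\mid\mathcal G_t,s_t,a_t,w_t\big]\le\exp(x^2/2)\quad\text{for all real }x.
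\]
Logarithms are natural, $(x)_+=\max\{x,0\}$, and ties are broken by a fixed measurable rule. In a round where an algorithm chooses $\pi_0$ without building a target, we set $\alpha_t=e_t=0$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $y$ with probability at most $1/y$.

\begin{center}
\begin{tabular}{ll}
\toprule
$\beta_w(t)$ & length $u_w-l_w$ of the interval for cell $w$ in round $t$\\
$e_t,\ \alpha_t$ & width of the target and its starting weight, from \eqref{eq:alpha}\\
$\omega_t$ & width of the chosen policy, $\max_s(U^s(\pi_t)-L^s(\pi_t))$\\
$\ell,\ B$ & $\log(4dT/\delta)$ and $32d\ell/\rho$, used in upper bounds\\
$\Lambda,\ D$ & $\log(1/\delta)$ and $d\Lambda/\rho$, used in lower bounds\\
\bottomrule
\end{tabular}
\end{center}

\section{Regret Bound of Lift-UCB}\label{app:upper}

We first analyze a single round. This part of the argument is deterministic.

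\begin{lemma}\label{lem:round}
Fix a round. Suppose that $L^s(\pi)\le\mu^s(\pi)\le U^s(\pi)$ for all $s$ and $\pi$, and that $\Delta(\pi_0)\le\tau-\gamma$. Then a plausible policy exists, and the following hold.
\begin{enumerate}
\item[(a)] The policy $\pi_t$ is fair.
\item[(b)] For every $s$, $V^s-\mu^s(\pi_t)\le e+2\omega+\ind\{\omega\ge\tau\}$.
\item[(c)] We have $\alpha e\le\omega$ and $1-\alpha=2\alpha e/\gamma$. Hence $e\le\omega+2\alpha e^2/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi\in\Pi_t$ be fair. For all $s,s'$ we have $L^s(\pi)\le\mu^s(\pi)\le\mu^{s'}(\pi)+\tau\le U^{s'}(\pi)+\tau$. So $\pi$ is plausible and $\mu^s(\pi)\le v^s(\pi)$. In particular $\pi_0$ is plausible.

Write $v^s=v^s(\pi^{(s)})$. For all $s,s'$,
\begin{equation}\label{eq:target}
V^s\le v^s,\qquad L^s(\tilde\pi)\le v^s\le U^s(\tilde\pi),\qquad v^s\le v^{s'}+\tau .
\end{equation}
The first relation follows from the preceding paragraph. The second holds because $\pi^{(s)}$ is plausible and agrees with $\tilde\pi$ on group $s$. For the third, \eqref{eq:v} and the optimality of $\pi^{(s')}$ give
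\[
v^s\le\min_{s''}U^{s''}(\pi^{(s)})+\tau\le v^{s'}(\pi^{(s)})+\tau\le v^{s'}+\tau .
\]

Write $\lambda^s=\lambda^s(z)$ for the chosen weights. If $s$ is liftable, the denominator in \eqref{eq:lambda} is positive, and the fraction there is the weight at which $U^s$ equals $z$. Therefore
\begin{equation}\label{eq:clip}
\lambda^s>\alpha\ \Longrightarrow\ U^s(\pi_t)\le z,
\qquad\qquad
s\text{ liftable and }\lambda^s<1\ \Longrightarrow\ U^s(\pi_t)\ge z .
\end{equation}

(a) By \eqref{eq:target}, $|\mu^s(\tilde\pi)-v^s|\le e$ for all $s$, and so $\Delta(\tilde\pi)\le\tau+2e$. Let $\bar\pi$ be the mixture with all weights equal to $\alpha$. Since $\Delta$ is convex,
\[
\Delta(\bar\pi)\le(1-\alpha)(\tau-\gamma)+\alpha(\tau+2e)=\tau .
\]
Only liftable groups have weight above $\alpha$, and these satisfy $\mu^s(\tilde\pi)>\mu^s(\pi_0)$. Thus $\mu^s(\pi_t)\ge\mu^s(\bar\pi)$ for every $s$. Now take any two groups $s,s'$. If $\lambda^s=\alpha$, then
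\[
\mu^s(\pi_t)=\mu^s(\bar\pi)\le\mu^{s'}(\bar\pi)+\tau\le\mu^{s'}(\pi_t)+\tau .
\]
If $\lambda^s>\alpha$, then \eqref{eq:clip} and \eqref{eq:z} give
\[
\mu^s(\pi_t)\le z\le L^{s'}(\pi_t)+\tau\le\mu^{s'}(\pi_t)+\tau .
\]

(b) Mean rewards lie in $[0,1]$, so we may assume $\omega<\tau$. Call $s$ \emph{capped} if it is liftable and $\lambda^s<1$.

Suppose $s$ is not capped. Then $U^s(\pi_t)\ge L^s(\tilde\pi)$. This is clear if $\lambda^s=1$. If $s$ is not liftable, it holds because both $U^s(\pi_0)$ and $U^s(\tilde\pi)$ are at least $L^s(\tilde\pi)$. Since $L^s(\tilde\pi)\ge v^s-e$, we obtain
\begin{equation}\label{eq:uncapped}
L^s(\pi_t)\ge v^s-e-\omega\qquad\text{for every $s$ that is not capped.}
\end{equation}

Let $s_*$ attain the minimum in \eqref{eq:z}. Then $U^{s_*}(\pi_t)\le z-\tau+\omega<z$, so $s_*$ is not capped, by \eqref{eq:clip}. Applying \eqref{eq:uncapped} to $s_*$ and then \eqref{eq:target}, we get, for every $s$,
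\[
z=L^{s_*}(\pi_t)+\tau\ge v^{s_*}+\tau-e-\omega\ge v^s-e-\omega .
\]
If $s$ is capped, \eqref{eq:clip} now gives $L^s(\pi_t)\ge z-\omega\ge v^s-e-2\omega$. Together with \eqref{eq:uncapped} and $V^s\le v^s$, this proves (b).

(c) For each group, the width $U^s-L^s$ is linear and nonnegative, and $\lambda^s\ge\alpha$. Taking a group that attains the maximum in \eqref{eq:alpha} gives $\omega\ge\alpha e$. The identity is a rearrangement of \eqref{eq:alpha}. Finally, $e=\alpha e+(1-\alpha)e\le\omega+2\alpha e^2/\gamma$.
\end{proof}

Next we bound the widths of all groups at once, including the groups that do not arrive in a given round. The comparison of counts with their conditional expectations is a standard device, used for example in \cite{dann}.

\begin{lemma}\label{lem:sum}
Let Assumptions~\ref{as:noise} and~\ref{as:pos} hold, and run Lift-UCB or its margin-free variant. With probability at least $1-\delta$, we have $l_w\le\theta_w\le u_w$ for all cells and rounds, and
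\begin{align}
\sum_t\omega_t&\le2\sqrt{BT},\label{eq:s1}\\
\#\{t:\omega_t\ge h\}&\le4B/h^2&&\text{for all }h>0,\label{eq:s2}\\
\sum_t\alpha_t(e_t-\eta)_+^2&\le2B\log(1/\eta)&&\text{for all }\eta\in(0,1].\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Fix $w$ and $n\le T$. For real $x$, the process $\exp\big(x\sum_{j\le t}(r_j-\theta_w)\ind\{w_j=w\}-x^2N_w(t)/2\big)$ is a supermartingale. Take $x=\pm\sqrt{2\ell/n}$ and apply Ville's inequality. The probability that $w$ is visited $n$ times and the mean of these rewards is more than $\sqrt{2\ell/n}$ from $\theta_w$ is at most $2\exp(-\ell)$. By a union bound, all intervals are valid except with probability $\delta/2$.

Let $y_w(t)=\rho\sum_sP_t^s(w;\pi_t)$ and $Y_w(t)=\sum_{j\le t}y_w(j)$. Assumption~\ref{as:pos} gives $y_w(t)\le P(w_t=w\mid\mathcal G_t)\le1$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp(Y_w(t)/2-N_w(t))$ is a supermartingale. Hence, except with probability $d\exp(-\ell)\le\delta/2$, we have $N_w(t)\ge Y_w(t)/2-\ell$ for all $w$ and $t$. Assume this event from now on.

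As $\ell\ge1$, it follows that $N_w(t-1)\ge Y_w(t)/2-2\ell$. If $Y_w(t)\ge8\ell$, then $N_w(t-1)\ge Y_w(t)/4$, and so $\beta_w(t)^2\le8\ell/N_w(t-1)\le32\ell/Y_w(t)$. We always have $\beta_w(t)\le1$. In all cases, therefore,
\[
\beta_w(t)\le b\big(Y_w(t)/(32\ell)\big),\qquad b(x)=\min\{1,x^{-1/2}\},\quad b(0)=1 .
\]
Let $\phi$ be nonnegative and nondecreasing on $[0,1]$. Then $\phi\circ b$ is nonincreasing, and comparing each sum over $t$ with an integral gives
\begin{equation}\label{eq:phi}
\sum_t\sum_s\sum_wP_t^s(w;\pi_t)\,\phi(\beta_w(t))
\le\frac1\rho\sum_w\sum_ty_w(t)\,\phi\Big(b\Big(\frac{Y_w(t)}{32\ell}\Big)\Big)
\le B\int_0^\infty\phi(b(x))\,dx .
\end{equation}

Take $\phi(\beta)=(\beta-\eta)_+$ with $\eta>0$. The integral is at most $\int_0^{\eta^{-2}}(x^{-1/2}-\eta)\,dx=1/\eta$. The width of $\pi_t$ for group $s$ is $\sum_wP_t^s(w;\pi_t)\beta_w(t)$, so Jensen's inequality and \eqref{eq:phi} give
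\[
\sum_t(\omega_t-\eta)_+\le B/\eta .
\]
The choice $\eta=\sqrt{B/T}$ yields \eqref{eq:s1}, and the choice $\eta=h/2$ yields \eqref{eq:s2}.

Now take $\phi(\beta)=(\beta-\eta)_+^2$ with $\eta\in(0,1]$. The integral equals
\[
(1-\eta)^2+\int_1^{\eta^{-2}}(x^{-1/2}-\eta)^2\,dx=2\log(1/\eta)-2(1-\eta)\le2\log(1/\eta).
\]
In a round with a target, let $s$ attain the maximum in \eqref{eq:alpha}. Jensen's inequality and $\lambda_t^s\ge\alpha_t$ give
\[
\alpha_t(e_t-\eta)_+^2\le\alpha_t\sum_wP_t^s(w;\tilde\pi)\,\phi(\beta_w(t))\le\sum_wP_t^s(w;\pi_t)\,\phi(\beta_w(t)).
\]
Summing over $t$ and using \eqref{eq:phi} proves \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the event of Lemma~\ref{lem:sum}, Lemma~\ref{lem:round} applies in every round, and part (a) gives fairness. Fix $\eta\in(0,1]$. Either $e_t\le2\eta$ or $e_t\le2(e_t-\eta)_+$. By part (c), in both cases
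\[
e_t\le2\eta+\omega_t+\frac8\gamma\,\alpha_t(e_t-\eta)_+^2 .
\]
Part (b) then gives
\begin{equation}\label{eq:perround}
\max_s\big(V_t^s-\mu_t^s(\pi_t)\big)_+\le3\omega_t+\ind\{\omega_t\ge\tau\}+2\eta+\frac8\gamma\,\alpha_t(e_t-\eta)_+^2 .
\end{equation}
By \eqref{eq:s1}--\eqref{eq:s3}, the sum over $t$ is at most
\[
6\sqrt{BT}+\frac{4B}{\tau^2}+2\eta T+\frac{16B}{\gamma}\log\frac1\eta .
\]
Let $x=\gamma T/B$ and $\eta=1/(1+x)$. Then $\eta T=\frac B\gamma\cdot\frac{x}{1+x}\le\frac B\gamma\log(1+x)$, which proves the regret bound. The last claim follows from $1-\lambda_t^s\le1-\alpha_t\le2\omega_t/\gamma$ and \eqref{eq:s1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Extend the intervals linearly to policies. Lemma~\ref{lem:round} applies unchanged whenever they are valid. Let
\[
\chi_t=\max_s\sum_a\pi_t(a\mid s)\big(U_t^s(a)-L_t^s(a)\big)^2,\qquad
X_t=\big(U_t^{s_t}(a_t)-L_t^{s_t}(a_t)\big)^2\in[0,1].
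\]
We have $\E[X_t\mid\mathcal G_t]\ge\rho\chi_t$, so $\exp\big(\sum_{j\le t}(\rho\chi_j/2-X_j)\big)$ is a supermartingale. Hence $\sum_t\chi_t\le B'$ except with probability $\delta/2$. Jensen's inequality gives $\omega_t^2\le\chi_t$ and $\alpha_te_t^2\le\chi_t$. By Lemma~\ref{lem:round}, $\pi_t$ is fair and the regret of round $t$ is at most $3\sqrt{\chi_t}+\chi_t/\tau^2+2\chi_t/\gamma$. Sum over $t$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Lower Bounds and Minimax Regret}\label{app:lower}

\subsection{Instances}

If $d>T+2$, we leave some cells unused and replace $d$ by $T+2$. Every claimed rate equals $T$ both before and after this change. So assume $d\le T+2$, and let
\[
k=\lfloor(d-2)/2\rfloor,\qquad K=\frac{k\Lambda}{64\rho}.
\]
Then $d/5\le k\le T$ and $D/320\le K\le D$.

The set $\W$ is a single variable with parents $S,\C,A$, and it is the only parent of $R$. The noise is standard Gaussian. There are two groups $+$ and $-$, and $s_t=-$ with probability $\rho$, independently across rounds. There are two arms $a_0,a_1$. The safe policy always recommends $a_0$, and $\Pi_t$ is any fixed compact class containing the two single arms. We write $\lambda_t^{\pm}=\pi_t(a_1\mid\pm)$.

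Two cells have means $0$ and $1$ in every instance. Mixtures of these two cells realize any prescribed mean in $[0,1]$. Further cells are numbered $1,\dots,2k$. The profile is $\cc_t=(i_t,g_t)$. The indices $i_t$ are i.i.d.\ uniform on $\{1,\dots,k\}$ and independent of the groups, and $g_t\in(0,1/2]$ is a deterministic sequence. At profile $(i,g)$ the mean rewards are
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
 & a_0 & a_1\\ \hline
+ & \frac12-g+\tau-\gamma & \frac12+\tau\\[2pt]
- & \frac12-g & \theta_i
\end{array}
\end{equation}
The pair $(-,a_1)$ leads to cell $i$. The other three entries are realized by the two fixed cells. Customers are i.i.d.\ when $g_t$ is constant.

The safe policy has discrepancy $\tau-\gamma$ whatever $\theta_1,\dots,\theta_k\in[0,1]$ are, so a $\delta$-fair learner must handle all these values. We measure regret on the \emph{reference instance}, in which $\theta_1=\dots=\theta_k=1/2$. There $a_1$ is fair and optimal for both groups. So the regret of each round is nonnegative, and $V_t^+=1/2+\tau$.

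We first dispose of the case $\Lambda<64$, in which $T<\exp(32)$. Take $g_t\equiv1/2$. If $\theta_1=\dots=\theta_k=0$, fairness forces $\mu_1^+(\pi_1)\le\tau$. The law of $(\cc_1,s_1,\pi_1)$ does not depend on $\theta$, and $\delta\le1/4$. On the reference instance, with probability at least $1/4$, we thus have $s_1=+$ and regret at least $1/2$ in round one. Hence $\E[\Reg]\ge1/8=\Omega(T)$, which proves every claimed lower bound in this case.

From now on $\Lambda\ge64$. Then $K\ge2$, and the number $\varepsilon=\exp(-\Lambda/8)+\exp(-\Lambda/2)$ satisfies $(2+\Lambda)\varepsilon\le1/4$.

\subsection{A Change of Measure}

Fix a round $t$ and an index $i\le k$. Let $Q$ be the law of the interaction on the reference instance, conditioned on $i_t=i$. We have $Q(s_t=+)\ge1/2$, and regret is nonnegative. Therefore
\begin{equation}\label{eq:recipe}
Q\big(V_t^+-\mu_t^+(\pi_t)\ge h\big)\ge\tfrac34\ \text{ for every } i
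\quad\Longrightarrow\quad
\text{round $t$ has expected regret at least } h/4 .
\end{equation}
For $0<|x|\le1/2$, let $\theta^x$ be the reference vector with $\theta_i$ shifted by $x$, and let $n(x)=\Lambda/(4x^2)\ge\Lambda$. The next lemma is a change-of-measure argument of the usual kind \cite{ls}.

\begin{lemma}\label{lem:cert}
The following hold under $Q$.
\begin{enumerate}
\item[(a)] Except with probability $\exp(-\Lambda/8)$, the policy $\pi_j$ is fair under $\theta^x$ in every round $j\le t$ with $N_i(j-1)\le n(x)$.
\item[(b)] Consider indicator variables whose conditional means, given the preceding ones, are bounded by constants with sum at most $n(x)/4$. Their sum exceeds $n(x)$ with probability at most $\exp(-\Lambda/2)$.
\item[(c)] If $tx^2\le4K$, then $\pi_t$ is fair under $\theta^x$ except with probability $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw in advance an independent list of rewards for each cell, and use its $m$th entry at the $m$th visit. Draw also the customers and the random seeds for the learner, the arms and the cells. Let $F$ be the event that the claim fails. The interaction can be simulated until entry $\lfloor n(x)\rfloor+1$ of list $i$ is requested, and by then all policies relevant to $F$ have been chosen. So $F$ depends on list $i$ only through its first $\lfloor n(x)\rfloor$ entries.

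Let $Q'$ be the law under $\theta^x$, conditioned on $i_t=i$. The learner is $\delta$-fair, and the conditioning event has probability $1/k$. Since $k\le T\le\delta^{-1/2}$, we get $Q'(F)\le k\delta\le\exp(-\Lambda/2)$. Let $Z$ be the likelihood ratio of $Q$ to $Q'$ for those $\lfloor n(x)\rfloor$ Gaussian entries. Then $\E_{Q'}[Z^2]=\exp(\lfloor n(x)\rfloor x^2)\le\exp(\Lambda/4)$. By the Cauchy--Schwarz inequality,
\[
Q(F)=\E_{Q'}[Z\ind_F]\le\sqrt{\E_{Q'}[Z^2]\,Q'(F)}\le\exp(-\Lambda/8).
\]

(b) The sum $M$ satisfies $\E[\exp(M)]\le\exp\big((\exp(1)-1)\,n(x)/4\big)\le\exp(n(x)/2)$. Apply Markov's inequality and $n(x)\ge\Lambda$.

(c) Each round before $t$ visits cell $i$ with conditional probability at most $\rho/k$. The condition $tx^2\le4K$ is equivalent to $\rho t/k\le n(x)/4$. Combine (a) and (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\noindent{\bf The term $D/\tau^2$.} Take $g_t\equiv1/2$ and a round $t\le K/\tau^2$. By Lemma~\ref{lem:cert}(c), except with probability $2\varepsilon$, the policy $\pi_t$ is fair under both $\theta^{2\tau}$ and $\theta^{-2\tau}$. The reward of group $+$ is the same in these two instances and in the reference instance. The rewards of group $-$ are $\lambda_t^-(1/2\pm2\tau)$. Both are within $\tau$ of the reward of group $+$, so $4\tau\lambda_t^-\le2\tau$. It follows that
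\[
\mu_t^+(\pi_t)\le\lambda_t^-(1/2-2\tau)+\tau\le1/4+\tau .
\]
By \eqref{eq:recipe} with $h=1/4$,
\begin{equation}\label{eq:lb1}
\E[\Reg]\ge\tfrac1{16}\min\{T,\lfloor K/\tau^2\rfloor\}.
\end{equation}

\medskip\noindent{\bf The other two terms.} Let $1/4\ge g_1\ge\dots\ge g_T>0$ take at most $2+\Lambda$ distinct values and satisfy
\begin{equation}\label{eq:gcond}
j\min\{g_j^2,\gamma g_j\}\le K\qquad\text{for all }j\le T .
\end{equation}
We claim that then
\begin{equation}\label{eq:lb2}
\E[\Reg]\ge\frac14\sum_{t=1}^Tg_t .
\end{equation}

Fix $t$ and $i$. Consider a round $j$ with $i_j=i$. Under $\theta^{-2g_j}$, group $-$ has reward $1/2-g_j-\lambda_j^-g_j$. Under every policy, group $+$ has reward at least $1/2-g_j+\tau-\gamma$. If $\pi_j$ is fair under $\theta^{-2g_j}$, we therefore have
\begin{equation}\label{eq:slow}
\lambda_j^-\le\gamma/g_j\qquad\text{and}\qquad\mu_j^+(\pi_j)\le1/2+\tau-g_j .
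\end{equation}

Let $M(j)$ count the rounds $j'\le j$ with $w_{j'}=i$ and $\lambda_{j'}^-\le\gamma/g_{j'}$. For each value $g$ among $g_1,\dots,g_t$, let $j_g$ be the last round up to $t$ with that value. Every round $j'<j_g$ has $g_{j'}\ge g$, so it contributes to $M$ with conditional probability at most $(\rho/k)\min\{1,\gamma/g\}$. By \eqref{eq:gcond}, these bounds sum to at most
\[
\frac{\rho\,j_g}{k}\min\Big\{1,\frac\gamma g\Big\}\le\frac{\rho K}{kg^2}=\frac{n(2g)}4 .
\]
Apply Lemma~\ref{lem:cert}(a) and (b) with $x=-2g$ for every such value $g$. With $Q$-probability at least $1-(2+\Lambda)\varepsilon\ge3/4$, the following two statements hold for all $j\le t$:
\begin{itemize}
\item $M(j-1)\le n(2g_j)$;
\item if $N_i(j-1)\le n(2g_j)$, then $\pi_j$ is fair under $\theta^{-2g_j}$.
\end{itemize}
On this event we show by induction that $N_i(j-1)=M(j-1)$ for all $j\le t$. This is true for $j=1$. If it is true for $j$, the two statements imply that $\pi_j$ is fair under $\theta^{-2g_j}$. Round $j$ can visit cell $i$ only if $i_j=i$, and then \eqref{eq:slow} shows that $M$ counts the visit. So $N_i(j)=M(j)$. In particular, $\pi_t$ is fair under $\theta^{-2g_t}$. Since $i_t=i$, \eqref{eq:slow} gives $V_t^+-\mu_t^+(\pi_t)\ge g_t$. Now \eqref{eq:recipe} proves \eqref{eq:lb2}.

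It remains to choose the sequence. Condition \eqref{eq:gcond} holds whenever
\[
g_j\le\bar g_j:=\min\Big\{\frac14,\ \max\Big\{\sqrt{\frac Kj},\ \frac K{\gamma j}\Big\}\Big\}.
\]
First take the constant sequence $g_j=\bar g_T$. Then \eqref{eq:lb2} gives
\[
\E[\Reg]\ge\tfrac14\min\big\{T/4,\ \max\{\sqrt{KT},K/\gamma\}\big\}.
\]
Together with \eqref{eq:lb1} and $K\ge D/320$, this proves the statement for i.i.d.\ customers.

Next let $g_j$ be the largest integer power of $2$ not exceeding $\bar g_j$. Since $\bar g_1/\bar g_T\le T$, this sequence takes at most $2+\log_2T\le2+\Lambda$ values. Put $H=K/\gamma\ge1$. Then
\[
\sum_{j=1}^Tg_j\ge\frac12\sum_{j=1}^T\min\Big\{\frac14,\frac Hj\Big\}
\ge\frac18\sum_{j=1}^T\frac H{H+j-1}
\ge\frac H8\log\Big(1+\frac TH\Big).
\]
As $D/320\le K\le D$, \eqref{eq:lb2} gives $\E[\Reg]=\Omega\big((D/\gamma)\log(1+\gamma T/D)\big)$. Taking the worst of the three reference instances proves the general lower bound.

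\medskip\noindent{\bf The matching upper bound.} Lift-UCB is $\delta$-fair by Theorem~\ref{thm:upper}. If $d>T$, the claimed rate is $T$, and $\Reg\le T$ always holds. If $d\le T$, then $4dT\le T^4\le\delta^{-2}$, so $\Lambda\le\ell\le3\Lambda$ and $D\le B\le96D$. Theorem~\ref{thm:upper} and $\Reg\le T$ give the claimed rate on an event of probability at least $1-\delta$. The complement adds at most $\delta T\le1$ to the expectation, and the rate is at least $1$. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

Take $g_t\equiv1/2$ and $x=\min\{\gamma,\sqrt{K/T}\}$. By Lemma~\ref{lem:cert}(c), for every $t\le T$ and every $i$, the policy $\pi_t$ is fair under $\theta^{-x}$ with $Q$-probability at least $3/4$. On the reference instance, group $+$ loses $(1-\lambda_t^+)(1/2+\gamma)$.

If $\pi_t$ is blind, with $\lambda_t^+=\lambda_t^-=\lambda$, fairness under $\theta^{-x}$ requires
\[
(1-\lambda)(\tau-\gamma)+\lambda(\tau+x)\le\tau .
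\]
Hence $1-\lambda\ge x/(\gamma+x)\ge x/(2\gamma)$. By \eqref{eq:recipe},
\[
\E[\Reg]\ge\frac{Tx}{16\gamma}=\frac1{16}\min\Big\{T,\frac{\sqrt{KT}}\gamma\Big\}.
\]

If $\pi_t$ is deterministic, then $\lambda_t^+\in\{0,1\}$. Under $\theta^{-x}$, group $-$ has reward at most $1/2-x$, so $\lambda_t^+=1$ is unfair. Hence $\lambda_t^+=0$, and \eqref{eq:recipe} gives $\E[\Reg]\ge T/8$. \qed

\section{Regret with an Unknown Margin}\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
{\bf Upper bound.} Work on the event of Lemma~\ref{lem:sum}. By \eqref{eq:ghat}, $\Delta_t(\pi_0)\le\tau-\hat\gamma$. In each round the learner either chooses the fair policy $\pi_0$, or has $\hat\gamma>e_0\ge0$, in which case Lemma~\ref{lem:round} applies with margin $\hat\gamma$. So the learner is margin-free.

If the true margin is at least $\gamma$, then $\hat\gamma\ge\gamma-2e_0$. In a round with $\hat\gamma\le e_0$, this gives $\omega_t=e_0\ge\gamma/3$. By \eqref{eq:s2} there are at most $36B/\gamma^2$ such rounds, and each has regret at most $1$. In every other round $\hat\gamma>\gamma/3$, so \eqref{eq:perround} holds with $\gamma/3$ in place of $\gamma$. Summing as in the proof of Theorem~\ref{thm:upper},
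\[
\Reg\le6\sqrt{BT}+\frac{4B}{\tau^2}+\frac{36B}{\gamma^2}+\frac{54B}\gamma\log\Big(1+\frac{\gamma T}B\Big).
\]
Since $\gamma\le1$,
\[
\log\Big(1+\frac{\gamma T}B\Big)\le\log\frac1\gamma+\log\Big(1+\frac{\gamma^2T}B\Big)\le\log\frac1\gamma+\gamma\sqrt{\frac TB}.
\]
With $\log(1/\gamma)\le1/\gamma$ and $\gamma\le\tau$, this proves the stated bound. It converts to a bound on expected regret in terms of $D$ exactly as in the proof of Theorem~\ref{thm:minimax}.

\medskip\noindent{\bf Lower bound.} A margin-free learner is $\delta$-fair, so Theorem~\ref{thm:minimax} gives $\Omega(\min\{T,\sqrt{DT}\})$ for i.i.d.\ customers. For the second term, keep the setting of Appendix~\ref{app:lower} with $\Lambda\ge64$. Let the profile be $i_t$ alone, and replace \eqref{eq:table} by
\[
\begin{array}{c|cc}
 & a_0 & a_1\\ \hline
+ & \frac14+\tau & 1\\[2pt]
- & \theta_i & \theta_{k+i}
\end{array}
\]
Group $-$ reaches cell $i$ with arm $a_0$ and cell $k+i$ with arm $a_1$. The reference instance has $\theta_i=1/4+\gamma$ and $\theta_{k+i}=1$ for all $i\le k$. Its margin is $\gamma$, and $a_1$ is fair and optimal for both groups. So \eqref{eq:recipe} remains valid.

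Fix $t\le\min\{T,4K/\gamma^2\}$ and $i$. Consider the alternative instance with $\theta_i=1/4$ and $\theta_{k+i}=0$, and all other means unchanged. In it $\pi_0$ is fair at every profile. At profile $i$, the discrepancy of a policy is
\[
\tau+\lambda^+(3/4-\tau)+\lambda^-/4,
\]
so $\pi_0$ is the only fair policy there.

Let $F$ be the event that some round $j\le t$ has $i_j=i$, $\pi_j\ne\pi_0$ and $N_i(j-1)\le n(\gamma)$. Whether $F$ occurs is decided at the first round with $i_j=i$ and $\pi_j\ne\pi_0$, and cell $k+i$ has not been visited before that round. Hence $F$ does not depend on the reward list of cell $k+i$. It depends on the list of cell $i$ only through its first $\lfloor n(\gamma)\rfloor$ entries. In the alternative instance $F$ implies a violation, so its conditional probability given $i_t=i$ is at most $k\delta$. The likelihood ratio computation in Lemma~\ref{lem:cert}(a) gives $Q(F)\le\exp(-\Lambda/8)$.

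Each round before $t$ visits cell $i$ with conditional probability at most $\rho/k$, and $\rho t/k\le n(\gamma)/4$. By Lemma~\ref{lem:cert}(b), $N_i(t-1)\le n(\gamma)$ except with probability $\exp(-\Lambda/2)$. So $\pi_t=\pi_0$ with $Q$-probability at least $3/4$, and then group $+$ loses $3/4-\tau\ge1/2$. By \eqref{eq:recipe},
\[
\E[\Reg]\ge\tfrac18\min\{T,\lfloor4K/\gamma^2\rfloor\}=\Omega(\min\{T,D/\gamma^2\}).\qedhere
\]
\end{proof}

\end{document}
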